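\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\range}{range}

\title[Linesearch Method for Composite Variational Inequalities]{Linesearch Method for Composite Variational Inequalities:\\ Adapting to the Spectrum Requires Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linesearch spares a first-order method from knowing the Lipschitz constant. We ask whether it can also exploit the fact that this constant is large in only a few unknown directions. We consider composite monotone variational inequalities on a domain of radius $R$ whose operator is $L$-Lipschitz after compression to an unknown subspace of codimension $r$. We propose a randomized look-ahead linesearch method that reaches accuracy $\eps$ with $\widetilde{\cO}(r+LR^2/\eps)$ operator evaluations, simultaneously for all valid pairs $(r,L)$. This gives nonlinear monotone operators the kind of spectral adaptivity known from Krylov methods. We then prove that the randomness cannot be removed. Up to logarithms, the deterministic complexity of the same class is the product $r\cdot LR^2/\eps$. Randomization thus yields a nearly quadratic speedup, even though the oracle is exact and returns the whole operator. For convex--concave min-max problems, the deterministic factor is $\sqrt r$ instead of $r$, again with matching bounds, and polynomially many free function values do not reduce it.
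\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Monotone variational inequalities provide a common model for convex minimization, min-max problems and equilibrium computation. The speed of first-order methods for these problems is governed by a Lipschitz constant, which is often unknown and often pessimistic. For composite minimization, Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani \cite{source} avoid this constant with a linesearch that compares the objective at the stepsizes $\lambda$ and $2\lambda$. They name min-max problems and variational inequalities as future directions. In this paper, we study how much a linesearch can gain on these two classes.

Let $V\colon\R^n\to\R^n$ be monotone and $\Lambda$-Lipschitz, and let $h$ be a closed proper convex function whose domain lies in the ball of radius $R$ around the origin. We look for a point $\hat x$ with
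\begin{equation}\label{eq:gap}
\Gap(\hat x):=\sup_{w\in\dom h}\big\{\ip{V(w)}{\hat x-w}+h(\hat x)-h(w)\big\}\le\eps .
\end{equation}
The cost of a method is its number of evaluations of $V$. A \emph{min-max problem} is the special case $V=(\nabla_xf,-\nabla_yf)$ and $h(x,y)=h_1(x)+h_2(y)$, where $f$ is convex--concave and the two blocks of variables are known. For these problems we measure accuracy by the duality gap, $\sup_{x,y}\{f(\hat x,y)-f(x,\hat y)+h(\hat x,\hat y)-h(x,y)\}$.

The central notion of the paper is a nonlinear counterpart of singular values. We call $V$ \emph{$(r,L)$-Lipschitz} if there is a subspace $U$ of dimension at most $r$ such that
\begin{equation}\label{eq:rL}
\big\|P\big(V(x+u)-V(x)\big)\big\|\le L\|u\|\qquad\text{for all }x\in\R^n,\ u\in U^\perp,
\end{equation}
where $P$ is the orthogonal projector onto $U^\perp$. An affine operator with matrix $A$ is $(r,\sigma_{r+1}(A))$-Lipschitz for every $r$. An operator $A^\top\Theta(Ax)$ with $\Theta$ nonexpansive is $(r,\sigma_{r+1}(A)^2)$-Lipschitz. We first review the available guarantees.

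\textbf{(i) Extragradient with constant stepsize \cite{korpelevich,nem04}:} The stepsize $1/\Lambda$ leads to $\cO(\Lambda R^2/\eps)$ evaluations. In high dimension this cannot be improved in terms of $\Lambda$ alone \cite{nem92}.

\textbf{(ii) Linesearch and adaptive stepsizes \cite{tseng,malitsky,ou}:} These rules replace $\Lambda$ by local estimates. Their worst-case guarantees remain of the order given in (i).

\textbf{(iii) Cutting planes and quasi-Newton methods \cite{lnn,nor,mp}:} Cutting-plane methods need $\widetilde\cO(n)$ evaluations. Quasi-Newton extragradient methods improve on the classical bounds in intermediate regimes, with guarantees that grow polynomially with the dimension for dense problems. Cutting planes were combined with a linesearch for minimization in \cite{bl}.

\textbf{(iv) Spectrum-adaptive methods \cite{liu,kos}:} A $\mu$-strongly convex quadratic with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ can be minimized with $\widetilde\cO(\min_r\{r+\sqrt{\sigma_r/\mu}\})$ gradients, and \cite{liu} gives extensions to objectives with a Lipschitz Hessian. For bilinear games, \cite{kos} beats the rate in (i) by enlarging a low-rank model of the matrix whenever a smoothness test fails. We borrow this test-and-enlarge pattern. For a nonlinear operator, however, there is no fixed matrix to learn.

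\textbf{(v) Randomized methods \cite{ny,ws17,ws16}:} On the standard convex classes with an exact first-order oracle, randomization brings at most logarithmic gains. Polynomial gains are known when each query reveals only a part of the problem, as in finite sums.

The difficulty with \eqref{eq:rL} is the following. If $V$ is the gradient of a convex function, then every large difference quotient of $V$ points nearly into $U$ and so reveals part of $U$; see \eqref{eq:coco}. For a general monotone operator, a tiny displacement in $U$ may cause a large response orthogonal to $U$, in a direction that changes from point to point.

\textbf{Contributions.} We show that a linesearch along two parallel lines, one of them random, overcomes this difficulty, and that no deterministic method does. The results are listed in Table~\ref{tab:main}. Our linesearch methods are given neither $U$, nor $r$, nor $L$. They use an upper bound $\Lambda$ that enters the cost only through a logarithm. The randomized bound contains (i) and the cutting-plane bound in (iii) as the cases $r=0$ and $r=n$. To our knowledge, it is the first bound of this form for nonlinear monotone operators. We also know of no earlier polynomial separation between deterministic and randomized methods for monotone variational inequalities with an exact, full oracle.

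\begin{table}[h]
\centering
\caption{Number of evaluations for $(r,L)$-Lipschitz problems, with $r\ge2$ and $\kappa=LR^2/\eps\ge1$. In the lower bounds, $n$ and $\Lambda/L$ are polynomial in $r\kappa$.}
\label{tab:main}
\small
\begin{tabular}{llll}\hline
Method & Problem & Upper bound & Lower bound\\\hline\\[-0.9em]
randomized & monotone & $\widetilde\cO(r+\kappa)$ (Theorem \ref{thm:rand}) & \\
deterministic, $U$ given & monotone & $\widetilde\cO(r+\kappa)$ (Remark \ref{rem:known}) & \\
deterministic & min-max & $\widetilde\cO(r+\sqrt r\,\kappa)$ (Theorem \ref{thm:detmm}) & $\widetilde\Omega(\sqrt r\,\kappa)$ (Theorem \ref{thm:lowmm})\\
deterministic & monotone & $\widetilde\cO(r\kappa)$ (Theorem \ref{thm:det}) & $\widetilde\Omega(r\kappa)$ (Theorem \ref{thm:low})\\\hline
\end{tabular}
\end{table}

\textbf{Key inequality.} For a unit direction $d$, define the slope
\begin{equation}\label{eq:slope}
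S(b,\lambda):=\frac{V(b+\lambda d)-V(b)}{\lambda},\qquad b\in\R^n,\ \lambda\ne0 .
\end{equation}
As in \cite{source}, we compare the stepsizes $\lambda$ and $2\lambda$. For \emph{every} direction $d$, including those not orthogonal to $U$, monotonicity gives
\[
\big\|P\big(S(b,2\lambda)-S(b,\lambda)\big)\big\|^2\le4L\ip{S(b,2\lambda)}{d}.
\]
Outside $U$, a large slope therefore barely changes when the stepsize doubles. For very long steps, the base point no longer matters. These two facts let us compare slopes observed anywhere with a single Jacobian at a random point.

Section~\ref{sec:rand} develops the randomized method, and Section~\ref{sec:det} its deterministic variants. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:concl} discusses limitations and open questions.

\textbf{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_p$ for the $\ell_p$-norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. An operator is monotone if $\ip{V(x)-V(y)}{x-y}\ge0$ for all $x,y$. The notation $\cO$ hides absolute constants, while $\widetilde\cO$ and $\widetilde\Omega$ also hide powers of $\log(2n\Lambda R^2/\eps)$.

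\section{Randomized Adaptive Linesearch}\label{sec:rand}

The method performs extragradient steps in the orthogonal complement of a subspace $W$ of stiff directions and handles $W$ by cutting planes. The linesearch is used to enlarge $W$.

\subsection{Preliminaries}

The next assumption is in force in Sections~\ref{sec:rand} and~\ref{sec:det}.

\begin{assumption}[Monotone regularity]\label{ass}
The operator $V$ is monotone and $\Lambda$-Lipschitz on $\R^n$. The function $h$ is closed, proper and convex, and $\|x\|\le R$ on $\dom h$. The method is given $h$, $R$, $\Lambda$ and an accuracy $\eps\in(0,\Lambda R^2]$.
\end{assumption}

We set
\[
Q:=\Lambda R^2/\eps\ge1,\qquad J:=\big\lceil\log_2(512\,Q^2\sqrt n)\big\rceil\ge9 .
\]
In the proofs we fix any $(r,L,U)$ that satisfies \eqref{eq:rL}. After increasing $L$ if necessary, we may assume
\begin{equation}\label{eq:Lmin}
L\ge\eps/R^2=\Lambda/Q .
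\end{equation}
This adds at most $1$ to $LR^2/\eps$. Given a unit direction $d$ and a stepsize $\lambda_0>0$, we write $\lambda_j=2^j\lambda_0$ for $j\in\mathbb Z$. The \emph{ladder} at a point $b$ and its \emph{curvature} are
\[
\mathcal S(b):=\{S(b,\pm\lambda_j):0\le j\le J\},\qquad\mu(b):=\max_{S\in\mathcal S(b)}\ip Sd .
\]
A ladder costs $2J+3$ evaluations.

\begin{lemma}[Slopes]\label{lem:slopes}
The following statements hold for all $b,b'\in\R^n$ and $\lambda\ne0$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item\label{s:base}{\bf Change of base point:} We have $\|S(b,\lambda)\|\le\Lambda$, $\ip{S(b,\lambda)}d\ge0$, and
\[
\|S(b,\lambda)-S(b',\lambda)\|\le2\Lambda\|b-b'\|/|\lambda| .
\]
\item\label{s:look}{\bf Look-ahead inequality:} $\|P(S(b,2\lambda)-S(b,\lambda))\|^2\le4L\ip{S(b,2\lambda)}d$.
\item\label{s:ladder}{\bf Ladder bound:} $\|P(S-S')\|\le3J\sqrt{L\mu(b)}$ for all $S,S'\in\mathcal S(b)$.
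\item\label{s:vol}{\bf Volume bound:} Let $Y$ be a subspace of dimension at most $2r$. Let vectors $G_1,\dots,G_k$ of norm at most $\Lambda$ and numbers $m_i\ge\Lambda/Q$ satisfy
\[
\dist\big(G_i,\operatorname{span}\{G_1,\dots,G_{i-1}\}\big)\ge m_i,\qquad\dist(G_i,Y)\le m_i/2 .
\]
Then $k\le2rJ$.
\end{enumerate}
\end{lemma}

Parts \ref{s:base}--\ref{s:ladder} move a slope of size $m$ to another location with an error of order $J\sqrt{Lm}$ outside $U$. This error is much smaller than $m$ once $m\gg J^2L$. Part \ref{s:vol} then bounds the number of new directions that can appear. The proof of \ref{s:look} is a subspace version of the argument behind the transportation formula for enlargements of monotone operators \cite{bss}.

\begin{proof}
Part \ref{s:base} follows directly from Lipschitz continuity and monotonicity.

Part \ref{s:look}: For $x,v\in\R^n$, let $\delta=V(x+v)+V(x-v)-2V(x)$. For $w\in U^\perp$, monotonicity and \eqref{eq:rL} give
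\begin{align*}
0&\le\ip{V(x+v)-V(x+w)}{v-w}+\ip{V(x-v)-V(x+w)}{-v-w}\\
&=\ip{V(x+v)-V(x-v)}v-\ip\delta w+2\ip{V(x+w)-V(x)}w\\
&\le\ip{V(x+v)-V(x-v)}v-\ip\delta w+2L\|w\|^2 .
\end{align*}
The choice $w=P\delta/(4L)$ yields
\begin{equation}\label{eq:second}
\|P\delta\|^2\le8L\ip{V(x+v)-V(x-v)}v .
\end{equation}
Take $x=b+\lambda d$ and $v=\lambda d$. Then $\delta=2\lambda(S(b,2\lambda)-S(b,\lambda))$, and the right-hand side equals $16L\lambda^2\ip{S(b,2\lambda)}d$.

Part \ref{s:ladder}: With $x=b$ and $v=\lambda_jd$, inequality \eqref{eq:second} gives $\|P(S(b,\lambda_j)-S(b,-\lambda_j))\|\le4\sqrt{L\mu(b)}$. Two elements of the ladder are connected by at most $J$ doublings and one change of sign. By \ref{s:look}, the total error is at most $(2J+4)\sqrt{L\mu(b)}$.

Part \ref{s:vol}: The vectors $G_i/m_i$ span a parallelepiped of $k$-dimensional volume at least $1$. Apply the linear map that divides $Y$ by $2Q$ and fixes $Y^\perp$. The image has volume at least $(2Q)^{-2r}$, and each of its edges has squared length at most $\frac14+\frac14$. Hence $(2Q)^{-2r}\le2^{-k/2}$, that is, $k\le4r\log_2(2Q)\le2rJ$.
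\end{proof}

\subsection{Composite variational inequalities}

The basic routine takes a trial constant $M\in[\eps/R^2,\Lambda]$. It uses the radii $\ell=\frac13\sqrt{\eps/M}$ and $\eta=M\ell/\Lambda$, which satisfy $R/(3Q)\le\eta\le\ell\le R/3$, and the Gaussian measure $\gamma=\mathcal N(0,\frac{\ell^2}4I)$.

\medskip
\noindent\textbf{Alg.\,1.} Start with $W=\{0\}$, $\Pi=\R^n$ and $\mathcal K=\dom h$.
\begin{enumerate}[label=\arabic*.,leftmargin=8mm]
\item Let $z$ be the mean of $\gamma$ conditioned on $\Pi$, and let
\[
\mathcal B=\{z+u+e:\ u\in W^\perp,\ \|u\|\le\ell,\ \|e\|\le\eta\}.
\]
If $\mathcal B\cap\mathcal K=\emptyset$, go to Step 5.
\item Let $x=z+u+e$ minimize $\ip{V(z)}\cdot+h$ over $\mathcal B$. Go to Step 4 if
\begin{equation}\label{eq:test}
\dist\big(V(z+u)-V(z),\,W\big)\le M\ell .
\end{equation}
\item \emph{Linesearch.} Put $\lambda_0=\|u\|$ and $d=u/\lambda_0$. Draw a fresh $y\sim\mathcal N(0,R^2I)$ and put $a=y-\ip ydd-2Rd$. Let $G$ be an element of $\mathcal S(z)\cup\mathcal S(a)$ farthest from $W$. Replace $W$ by $W+\R G$ and go to Step 1.
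\item \emph{Accept} $x$, and replace $\mathcal K$ by $\{w\in\mathcal K:\ip{V(x)}{x-w}+h(x)-h(w)\ge\eps\}$. If this set is empty, stop.
\item Choose $g\ne0$ with $\sup_{\mathcal K}\ip g\cdot\le\min_{\mathcal B}\ip g\cdot$. Replace $\Pi$ by $\{w\in\Pi:\ip g{w-z}\le0\}$ and go to Step 1.
\end{enumerate}

\medskip
Ties are broken by a fixed measurable rule. For a linesearch, we write $m=\dist(G,W)$, computed before $W$ is enlarged. Since $x\in\dom h$, $d\perp W$, and \eqref{eq:test} has failed, we have $\|z\|\le R+2\ell$, $\eta<\lambda_0\le\ell$ and $m>M$. In particular,
\begin{equation}\label{eq:ls}
\|z\|\le2R,\qquad\frac R{6Q}\le\lambda_0\le\frac R3,\qquad\max\{\mu(z),\mu(a)\}\le m .
\end{equation}

The next lemma combines the center-of-gravity method \cite{bv} with the level sets and certificates of \cite{lnn,nor}. It does not depend on how $W$ is enlarged.

\begin{lemma}[Localization]\label{lem:loc}
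Alg.\,1 is well defined. At any time, Step 5 has been executed at most $45MR^2/\eps+2J\dim W$ times, and the number of evaluations is $\cO(MR^2/\eps+J\dim W)$. When the algorithm stops, a convex combination $\hat x$ of the accepted points satisfies \eqref{eq:gap}, and it can be found without further evaluations. For a min-max problem, the duality gap of $\hat x$ is at most $\eps$.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:test} holds, and let $w=z+u'+e'\in\mathcal B\cap\dom h$. By the choice of $x$,
\begin{align*}
&\ip{V(x)}{x-w}+h(x)-h(w)\le\ip{V(x)-V(z)}{x-w}\\
&\quad=\ip{V(z+u)-V(z)}{u-u'}+\ip{V(x)-V(z+u)}{u-u'}+\ip{V(x)-V(z)}{e-e'}\\
&\quad\le2M\ell^2+2\Lambda\eta\ell+4\Lambda\eta\ell=8M\ell^2<\eps .
\end{align*}
Thus the convex sets $\mathcal K$ and $\mathcal B$ are disjoint in Step 5, and $g$ exists.

We use two known facts. First, a closed halfspace that contains the mean of a log-concave probability density has mass at least $1/e$ \cite[Lemma 5.12]{lv}. Second, a centered Gaussian vector $\xi$ satisfies $\mathbb P(|\xi_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|\xi_i|\le t_i)$ \cite{sidak}.

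Consider the moment just after the $T$th execution of Step 5. The first fact gives $0<\gamma(\Pi)\le(1-1/e)^T$. Let $(g_t,z_t)$ be the data of the $t$th cut, and let $g_t'$ be the projection of $g_t$ onto the current $W^\perp$. Pick $x^\circ$ in the current $\mathcal K$. Since $W$ only grows and $\mathcal K$ only shrinks,
\[
\ip{g_t}{x^\circ-z_t}\le-\ell\|g_t'\|-\eta\|g_t\|,\qquad t\le T .
\]
Hence $\Pi\supseteq x^\circ+C$, where $C$ is the set of all $v$ whose projection onto $W$ has norm at most $\eta$ and which satisfy $|\ip{g_t'}v|\le\ell\|g_t'\|$ for all $t\le T$. Under $\gamma$, these two conditions are independent. The second has probability at least $0.95^T$ by the second fact. The first holds if every coordinate of $v$ in an orthonormal basis of $W$ has modulus at most $\eta/\sqrt n$. As $\eta/\ell\ge1/Q$, its probability is at least $(3Q\sqrt n)^{-\dim W}\ge2^{-J\dim W}$. Because $C$ is symmetric and $\cosh\ge1$, we have $\gamma(x^\circ+C)\ge e^{-2\|x^\circ\|^2/\ell^2}\gamma(C)$. Altogether,
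\[
(1-1/e)^T\ge e^{-18MR^2/\eps}\;0.95^T\;2^{-J\dim W},
\]
which gives the bound on $T$. Every pass through Step 1, except the last, ends in a cut or a linesearch. A pass costs at most three evaluations besides the linesearch. A linesearch costs $\cO(J)$ evaluations and increases $\dim W$. This proves the bound on the cost.

Finally, let $x_i$ be the accepted points and suppose that $\mathcal K=\emptyset$. The theorem of the alternative for finitely many concave functions on a convex set gives weights $\pi_i\ge0$ of sum $1$ with
\[
\sum_i\pi_i\big[\ip{V(x_i)}{x_i-w}+h(x_i)-h(w)\big]\le\eps\qquad\text{for all }w\in\dom h .
\]
Let $\hat x=\sum_i\pi_ix_i$. By monotonicity and the convexity of $h$, the left-hand side dominates the expression in \eqref{eq:gap}. For a min-max problem, it also dominates the expression in the duality gap, since $f$ is convex--concave.
\end{proof}

It remains to count the linesearches. This is where the random line enters.

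\begin{lemma}[Random line]\label{lem:random}
If $M\ge10^5J^2L$, then the expected number of linesearches in Alg.\,1 is at most $8rJ$.
\end{lemma}

\begin{proof}
Let $\sigma=R/(2Q\sqrt n)$ and $\widetilde V(x)=\E\,V(x+\sigma\xi)$, where $\xi\sim\mathcal N(0,I)$. Denote the slopes of $\widetilde V$ by $\widetilde S$. The operator $\widetilde V$ is monotone and $\Lambda$-Lipschitz, it satisfies \eqref{eq:rL} with the same $U$ and $L$, and
\begin{equation}\label{eq:moll}
\|\widetilde V(x)-V(x)\|\le\Lambda R/(2Q)\le LR/2 .
\end{equation}
Its Jacobian is a Gaussian average of the almost everywhere defined Jacobian of $V$. The densities of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are within $\|x-x'\|/\sigma$ in $L^1$, so this Jacobian is $(\Lambda/\sigma)$-Lipschitz.

For the analysis only, draw one point $y_0\sim\mathcal N(0,R^2I)$ independently of the run. Let $A$ be the Jacobian of $\widetilde V$ at $y_0$, and let $Y=U+AU$. Call a linesearch \emph{good} if $\dist(G,Y)\le m/2$. By Lemma~\ref{lem:slopes}\ref{s:vol}, every realization has at most $2rJ$ good linesearches. It therefore suffices to prove that a given linesearch is good with probability at least $1/4$, conditionally on the samples of the earlier linesearches. Under this conditioning, $z$, $d$, $\lambda_0$ and $W$ are fixed, while $y$ and $y_0$ are independent with the same law. By \eqref{eq:ls},
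\begin{equation}\label{eq:scales}
\lambda_{J-1}\ge42\,QR\sqrt n,\qquad\Lambda\lambda_{-J}/\sigma\le\Lambda/Q\le L .
\end{equation}

We first bound the curvature of $\widetilde V$ at $y_0$ on all scales. Put $a_0=y_0-\ip{y_0}dd-2Rd$. Then $y_0=a_0+\theta d$, where $\theta\sim\mathcal N(2R,R^2)$ is independent of $a_0$. Let
\[
\bar\mu=\max\{\mu(a_0),L\},\qquad\phi(t)=\ip{\widetilde V(a_0+td)-\widetilde V(a_0)}d .
\]
The function $\phi$ is nondecreasing and $\phi(0)=0$. For $t\in[R,\lambda_J]$, some $\lambda_j$ with $0\le j\le J$ lies in $[t,2t]$. Hence \eqref{eq:moll} gives $\phi(t)\le2t\mu(a_0)+LR\le3t\bar\mu$. Let $\chi$ be the indicator of the event $\theta\in[0,4R]$. For $0<\lambda\le\lambda_{J-1}$ we have $4R+\lambda\le\lambda_J$, and so
\begin{align*}
\E\big[\chi\,\ip{\widetilde S(y_0,\lambda)}d\,\big|\,a_0\big]
&\le\frac1{\sqrt{2\pi}R\lambda}\int_0^{4R}\big(\phi(t+\lambda)-\phi(t)\big)\,dt\\
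&\le\frac{\min\{\lambda,4R\}\,\phi(4R+\lambda)}{\sqrt{2\pi}R\lambda}\le\frac{24\bar\mu}{\sqrt{2\pi}}\le10\bar\mu .
\end{align*}
Let $\Delta=\|P(\widetilde S(y_0,\lambda_{J-1})-\widetilde S(y_0,\lambda_{-J}))\|$. We apply Lemma~\ref{lem:slopes}\ref{s:look} to $\widetilde V$ at each of the $2J-1$ doublings between these stepsizes. Jensen's inequality then yields
\[
\E[\chi\Delta\,|\,a_0]\le2J\cdot2\sqrt{10L\bar\mu}\le13J\sqrt{L\bar\mu}.
\]

Now consider three events.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item $\mu(a_0)\le\mu(a)$. This has probability at least $1/2$, because $a_0$ and $a$ are independent with the same law.
\item $\Delta\le130J\sqrt{L\bar\mu}$. By Markov's inequality, this fails with probability at most $0.1+\mathbb P(\chi=0)\le0.15$.
\item $\|y\|\le5R\sqrt n$ and $\|y_0\|\le5R\sqrt n$. This fails with probability at most $0.08$.
\end{enumerate}
All three hold with probability more than $1/4$, and we assume that they do. Then $\bar\mu\le m$ by (a) and \eqref{eq:ls}. Let $b\in\{z,a\}$ be the base point of $G$, so that $\|b-y_0\|\le12R\sqrt n$. Using Lemma~\ref{lem:slopes}, \eqref{eq:moll} and \eqref{eq:scales}, we obtain
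\begin{align*}
\|P(G-S(b,\lambda_{J-1}))\|&\le3J\sqrt{Lm},\\
\|S(b,\lambda_{J-1})-\widetilde S(y_0,\lambda_{J-1})\|&\le25\Lambda R\sqrt n/\lambda_{J-1}\le L,\\
\|P(\widetilde S(y_0,\lambda_{J-1})-\widetilde S(y_0,\lambda_{-J}))\|&\le130J\sqrt{Lm},\\
\|\widetilde S(y_0,\lambda_{-J})-Ad\|&\le\Lambda\lambda_{-J}/\sigma\le L .
\end{align*}
Moreover, $Ad-PAPd\in Y$, and $\|PAP\|\le L$ by \eqref{eq:rL}. Since $U\subseteq Y$, it follows that
\[
\dist(G,Y)\le133J\sqrt{Lm}+3L\le134J\sqrt{Lm}\le m/2,
\]
where the last step uses $m>M\ge10^5J^2L$.
\end{proof}

The trial constant is removed by doubling.

\medskip
\noindent\textbf{Alg.\,2.} For $k=0,1,2,\dots$, run Alg.\,1 afresh with $M=\min\{2^k\eps/R^2,\Lambda\}$. Abandon the run as soon as it asks for more than $2^k/J$ linesearches. Return the point $\hat x$ of the first run that stops.

\begin{theorem}[Randomized spectral adaptivity]\label{thm:rand}
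Under Assumption~\ref{ass}, Alg.\,2 always returns a point that satisfies \eqref{eq:gap}, and it never uses more than $\cO(\Lambda R^2/\eps)$ evaluations. For every pair $(r,L)$ such that $V$ is $(r,L)$-Lipschitz, its expected number of evaluations is
\[
\cO\Big(\Big(1+r+\frac{LR^2}\eps\Big)\log^2\frac{2n\Lambda R^2}\eps\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loc}, the output is correct and run $k$ costs $\cO(2^k)$ evaluations. If $M=\Lambda$, then \eqref{eq:test} always holds and the run is not abandoned. This proves the first claim.

Let $k_0$ be the least integer with $2^{k_0}\ge10^5J^2(r+LR^2/\eps)$, where $L$ satisfies \eqref{eq:Lmin}. For $k\ge k_0$, either $M=\Lambda$ or Lemma~\ref{lem:random} applies. By Markov's inequality, run $k$ is then abandoned with probability at most $8rJ^2/2^k\le1/4$. The runs are independent, so the expected cost is $\cO\big(2^{k_0}\sum_{j\ge0}2^j4^{-j}\big)=\cO(2^{k_0})$.
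\end{proof}

\begin{corollary}[Decaying spectrum]\label{cor:decay}
Let $p>0$, and suppose that $V$ is $(r,\tau(r+1)^{-1/p})$-Lipschitz for every $r\ge0$. Then Alg.\,2 uses $\widetilde\cO\big(1+(\tau R^2/\eps)^{p/(p+1)}\big)$ evaluations in expectation. In particular, if $V(x)=A^\top\Theta(Ax)$ with an unknown matrix $A$ and a monotone nonexpansive $\Theta$, the expected cost is $\widetilde\cO(1+\|A\|_{\mathrm F}R/\sqrt\eps)$.
\end{corollary}

\begin{proof}
Take $r=\lfloor(\tau R^2/\eps)^{p/(p+1)}\rfloor$ in Theorem~\ref{thm:rand}. For the second claim, use $\sigma_{r+1}(A)^2\le\|A\|_{\mathrm F}^2/(r+1)$.
\end{proof}

\begin{remark}[Known subspace]\label{rem:known}
If $U$ and $L\in[\eps/R^2,\Lambda]$ are given, start Alg.\,1 with $W=U$ and $M=L$. Then \eqref{eq:test} always holds, so the method is deterministic and uses $\cO(rJ+LR^2/\eps)$ evaluations. Theorem~\ref{thm:rand} shows that a randomized method matches this bound, up to logarithms, without knowing $U$.
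\end{remark}

\section{Deterministic Adaptive Linesearch}\label{sec:det}

We now drop the random line, so that Step 3 takes $G$ from $\mathcal S(z)$ alone. We write $\mu=\mu(z)$ for the curvature of a linesearch. The slopes can no longer be compared with one Jacobian. We use instead that any $r+1$ directions have a nontrivial linear combination in $U^\perp$.

\begin{lemma}[Counting without randomness]\label{lem:det}
Let $r\ge1$, $\underline m\ge L$ and $\vartheta>0$. Suppose that $k=2rJ$ linesearches of one run satisfy $m_i\ge\underline m$ and $\bar\mu_i:=\max\{\mu_i,L\}\le\vartheta m_i$. Then $\underline m<128\,rJ^3\vartheta L$.
\end{lemma}

\begin{proof}
Let $z_i$, $d_i$ and $G_i$ be the data of these linesearches. Take $c\in\R^k\setminus\{0\}$ with $\sum_ic_id_i\in U^\perp$, and put $\alpha=\|c\|_1$ and $\beta=\sum_i|c_i|\bar\mu_i\ge L\alpha$. We claim that
\begin{equation}\label{eq:comb}
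\Big\|P\sum_ic_iG_i\Big\|\le4J\sqrt{L\alpha\beta}.
\end{equation}
Let $T=2^JR/(6Q)$. By \eqref{eq:ls}, the $i$th ladder has a stepsize $t_i$ with $T\le|t_i|\le2T$ and $c_it_i\ge0$. Let $S_i=(V(t_id_i)-V(0))/t_i$. By Lemma~\ref{lem:slopes}\ref{s:base}, the vector $S_i$ is within $4\Lambda R/T\le L$ of an element of the $i$th ladder. Together with Lemma~\ref{lem:slopes}\ref{s:ladder}, this gives
\[
\ip{S_i}{d_i}\le2\bar\mu_i,\qquad\|P(S_i-G_i)\|\le(3J+1)\sqrt{L\bar\mu_i}.
\]
Let $w\in U^\perp$. We add the inequalities $\ip{V(t_id_i)-V(w)}{t_id_i-w}\ge0$ with the weights $c_i/t_i\ge0$ and apply \eqref{eq:rL}:
\begin{align*}
\Big\langle\sum_ic_iS_i,w\Big\rangle
&\le\sum_ic_it_i\ip{S_i}{d_i}-\Big\langle V(w)-V(0),\sum_ic_id_i\Big\rangle+\sum_i\frac{c_i}{t_i}\ip{V(w)-V(0)}w\\
&\le4T\beta+L\alpha\|w\|+L\alpha\|w\|^2/T .
\end{align*}
Optimizing over $w$ gives $\|P\sum_ic_iS_i\|\le L\alpha+4\sqrt{L\alpha\beta}\le5\sqrt{L\alpha\beta}$. By Cauchy--Schwarz, $\sum_i|c_i|\sqrt{L\bar\mu_i}\le\sqrt{L\alpha\beta}$. Since $3J+6\le4J$, this proves \eqref{eq:comb}.

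Let $\mathbf G$ be the matrix with columns $G_i/m_i$. Each column is at distance at least $1$ from the span of the previous ones. Hence $k\le n$ and $\prod_{i\le k}\sigma_i(\mathbf G)\ge1$. Each column has norm at most $Q$, so $\sigma_1(\mathbf G)\le Q\sqrt n$. The vectors $v\in\R^k$ for which both $\sum_iv_id_i/m_i$ and $\mathbf Gv$ lie in $U^\perp$ form a subspace of codimension at most $2r$. On this subspace, \eqref{eq:comb} with $c_i=v_i/m_i$ gives
\[
\|\mathbf Gv\|\le4J\sqrt{\vartheta L/\underline m}\,\|v\|_1\le4J\sqrt{k\vartheta L/\underline m}\,\|v\| .
\]
If $\underline m\ge128\,rJ^3\vartheta L$, then $\sigma_{2r+1}(\mathbf G)\le1/2$. This leads to the contradiction
\[
1\le(Q\sqrt n)^{2r}\,2^{-(k-2r)}=\big(2Q\sqrt n/2^J\big)^{2r}<1 .\qedhere
\]
\end{proof}

\begin{theorem}[Deterministic method for variational inequalities]\label{thm:det}
Let $V$ be $(r,L)$-Lipschitz with $r\ge1$. Then Alg.\,2 without the random line achieves \eqref{eq:gap} with $\cO\big(J^3r\,(1+LR^2/\eps)\big)$ evaluations.
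\end{theorem}

\begin{proof}
Suppose that $2^k\ge128\,rJ^3LR^2/\eps$. In run $k$, either $M=\Lambda$ or $M\ge128\,rJ^3L$. In the second case, Lemma~\ref{lem:det} with $\underline m=M$ and $\vartheta=1$ shows that there are fewer than $2rJ\le2^k/J$ linesearches. In both cases the run is not abandoned.
\end{proof}

For a min-max problem, we keep $W$ a product of subspaces of the two blocks and modify Step 3 as follows. Split $u=u_1+u_2$ into its block components, which both lie in $W^\perp$. Since \eqref{eq:test} has failed, one of the pairs $(z',u')=(z,u_1)$ and $(z',u')=(z+u_1,u_2)$ satisfies
\[
\dist\big(V(z'+u')-V(z'),W\big)>M\ell/2 .
\]
Compute the ladder with $(z',u')$ in place of $(z,u)$. Let $G$ be its element farthest from $W$, and let $G'$ be an element with $\ip{G'}d=\mu$. Add both block components of $G$ and of $G'$ to $W$. Then $m>M/2$, the bounds \eqref{eq:ls} on the base point and on $\lambda_0$ still hold, and $\dim W$ grows by at most four. Lemmas~\ref{lem:loc} and~\ref{lem:det} therefore remain valid.

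\begin{theorem}[Deterministic method for min-max problems]\label{thm:detmm}
Consider a min-max problem whose operator is $(r,L)$-Lipschitz with $r\ge1$. Then Alg.\,2 with the modified Step 3 reaches duality gap $\eps$ with $\cO\big(J^2(r+\sqrt r\,LR^2/\eps)\big)$ evaluations.
\end{theorem}

\begin{proof}
Replace $U$ by the product of its projections onto the two blocks. Then $\dim U\le2r$, property \eqref{eq:rL} is preserved, and $P$ respects the blocks.

Consider one linesearch. Let $\varphi$ be the convex function $f(\cdot,y)$ or $-f(x,\cdot)$ on the block that contains $d$, with the other block frozen at the base point. For points $v,v'$ of this block and a vector $w\in U^\perp$ of this block, convexity and \eqref{eq:rL} give
\[
\varphi(v')+\ip{\nabla\varphi(v')}{v+w-v'}\le\varphi(v+w)\le\varphi(v)+\ip{\nabla\varphi(v)}w+\tfrac L2\|w\|^2 .
\]
We optimize over $w$ and add the same inequality with $v$ and $v'$ exchanged. The result is
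\begin{equation}\label{eq:coco}
\|P(\nabla\varphi(v)-\nabla\varphi(v'))\|^2\le L\ip{\nabla\varphi(v)-\nabla\varphi(v')}{v-v'} .
\end{equation}
Let $G''$ be the component of $G'$ in this block. Then $\|PG''\|^2\le L\mu$ by \eqref{eq:coco}, while $\dist(G'',W)\ge\ip{G''}d=\mu$. If $\mu\ge4L$, it follows that $\dist(G'',U)\le\mu/2$. By Lemma~\ref{lem:slopes}\ref{s:vol}, at most $2rJ$ linesearches have $\mu\ge4L$.

To the other linesearches we apply Lemma~\ref{lem:det}, with $2r$ in place of $r$, $\underline m=M/2$ and $\vartheta=8L/M$. If $M\ge64\sqrt{rJ^3}\,L$, there are fewer than $4rJ$ of them. Hence run $k$ is not abandoned once $2^k\ge6rJ^2+64\sqrt{rJ^3}\,LR^2/\eps$.
\end{proof}

\section{Lower Bounds for Deterministic Methods}\label{sec:low}

We show that the factors $r$ and $\sqrt r$ of Section~\ref{sec:det} are necessary. The methods in this section may query arbitrary points and may know all parameters except $U$. We first run the method on an affine problem with many large singular values. We then construct a nonlinear $(r,L)$-Lipschitz problem that gives the same answers at all queried points.

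\subsection{Preliminaries}

The following lemma interpolates $\frac12\|\cdot\|^2$ on any finite set by a function that is far more strongly convex along a subspace of codimension $r$. It rests on the Kashin--Garnaev--Gluskin phenomenon for sections of the $\ell_1$ ball \cite{gg}.

\begin{lemma}[Interpolation]\label{lem:interp}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $v_1,\dots,v_\nu\in\R^n$ with $\nu\ge3$, let $r\ge1$, and put $s=c_0r/\ln^2\nu$. Then there are a matrix $\Phi\in\R^{r\times n}$ with $\|\Phi\|\le2\sqrt n$ and a closed proper convex function $\Psi$ such that
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\Psi(v_i)=\frac12\|v_i\|^2$ and $v_i\in\partial\Psi(v_i)$ for all $i$;
\item the function $v\mapsto\Psi(v)+s\|\Phi v\|^2$ is $s$-strongly convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be the matrix with the $\nu^2$ columns $(v_j-v_i)/\|v_j-v_i\|$, where a column is zero if $v_i=v_j$. We use the matrix deviation inequality \cite[Theorem 9.1.1]{vershynin}: if $\Phi$ has independent $\mathcal N(0,1/r)$ entries and $\xi\sim\mathcal N(0,I)$, then every bounded set $X\subseteq\R^n$ satisfies
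\[
\E\sup_{x\in X}\big|\|\Phi x\|-\|x\|\big|\le\frac C{\sqrt r}\,\E\sup_{x\in X}|\ip\xi x|
\]
with an absolute constant $C$. For $X=\{Ec:\|c\|_1\le1\}$, the last expectation is at most $\sqrt{2\ln(2\nu^2)}$. Also $\E\|\Phi\|_{\mathrm F}^2=n$. By Markov's inequality, there are an absolute constant $C_1\ge1$ and a matrix $\Phi$ with $\|\Phi\|\le2\sqrt n$ such that
\begin{equation}\label{eq:kashin}
\|Ec\|^2\le2\|\Phi Ec\|^2+C_1\frac{\ln\nu}r\|c\|_1^2\qquad\text{for all }c .
\end{equation}

Let $p=1+1/\ln\nu\in(1,2]$, so that $\|c\|_1\le e^2\|c\|_p$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \cite{bcl}. With $c_0=1/(C_1e^4)$, inequality \eqref{eq:kashin} gives $s(\|Ec\|^2-2\|\Phi Ec\|^2)\le(p-1)\|c\|_p^2$. Hence $c\mapsto\frac12\|c\|_p^2+s\|\Phi Ec\|^2-\frac s2\|Ec\|^2$ is convex. Define the closed convex function
\[
\psi(v)=\min\big\{\tfrac12\|c\|_p^2:Ec=v\big\},
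\]
with $\psi=+\infty$ outside $\range E$. By partial minimization, $\psi+s\|\Phi\cdot\|^2$ is $s$-strongly convex. This property is preserved under translating $\psi$, adding affine functions, and taking maxima. Therefore (ii) holds for
\[
\Psi(v)=\max_i\Big\{\tfrac12\|v_i\|^2+\ip{v_i}{v-v_i}+\psi(v-v_i)\Big\}.
\]
Since $\psi(v_j-v_i)\le\frac12\|v_j-v_i\|^2$, every term of the maximum is at most $\frac12\|v_j\|^2$ at $v=v_j$, with equality for $i=j$. Together with $\psi\ge0$, this proves (i).
\end{proof}

The affine problems are classical chains with a resisting oracle \cite{ny,nem92}. For orthonormal vectors $e_1,\dots,e_{N+1}$ and a number $\delta>0$, let
\[
Z=\sum_{i\le N}e_{i+1}e_i^\top,\qquad D=I-Z,\qquad x^*=\delta\sum_{i\le N+1}e_i .
\]
The matrix $D$ is invertible, $\|D\|\le2$, $Dx^*=\delta e_1$ and $D^\top x^*=\delta e_{N+1}$. Moreover,
\begin{equation}\label{eq:chain}
2\ip{Du}u-\|Du\|^2=\|u\|^2-\|Zu\|^2\ge\ip{e_{N+1}}u^2\qquad\text{for all }u .
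\end{equation}

\subsection{Variational inequalities}

\begin{theorem}[Lower bound for variational inequalities]\label{thm:low}
Let $N\ge1$, $n\ge2N+2$ and $1\le r\le n$, and let $h$ be the indicator of the ball of radius $R$. For every deterministic method that makes $N$ evaluations, there is a monotone, $100n^4L$-Lipschitz and $(r,L)$-Lipschitz operator on $\R^n$ for which the output satisfies
\[
\Gap(\hat x)\ge\frac{c_0}{16}\cdot\frac{r\,LR^2}{(N+1)\ln^2(N+2)} .
\]
\end{theorem}

\begin{proof}
By scaling, we may take $L=1$. Let $s=c_0r/\ln^2(N+2)$, $\delta=R/\sqrt{N+1}$, $A=\frac s2D$ and $V_0(x)=A(x-x^*)$.

We run the method on $V_0$ and choose the vectors $e_t$ along the way. Let $x_1,\dots,x_N$ be the queries, and let $x_{N+1}=\hat x$. When $x_t$ is announced, choose a unit vector $e_t$ orthogonal to $x_1,\dots,x_t$ and $e_1,\dots,e_{t-1}$. The answer
\[
V_0(x_t)=\frac s2\Big(x_t-\sum_{i<t}\ip{e_i}{x_t}e_{i+1}-\delta e_1\Big)
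\]
involves only vectors that are already fixed. We may assume $\|\hat x\|\le R$, since otherwise the gap is infinite. The point $x_{N+2}=(\hat x+x^*)/2$ is then feasible. By \eqref{eq:chain} and $\hat x\perp e_{N+1}$,
\begin{equation}\label{eq:witness}
\ip{V_0(x_{N+2})}{\hat x-x_{N+2}}=\tfrac14\ip{A(\hat x-x^*)}{\hat x-x^*}\ge s\delta^2/16 .
\end{equation}
It remains to find an operator $V$ in the stated class with $V(x_i)=V_0(x_i)$ for all $i\le N+2$. The method then behaves on $V$ as it does on $V_0$, and \eqref{eq:witness} proves the theorem.

Apply Lemma~\ref{lem:interp} to the points $v_i=V_0(x_i)$, and define
\[
\mathcal T(v)=x^*+A^{-1}v-\tfrac1sv+\tfrac1s\partial\Psi(v).
\]
By \eqref{eq:chain}, $\ip{Au}u\ge\|Au\|^2/s$, so $A^{-1}-I/s$ is monotone. Hence $\mathcal T$ is maximal monotone. By part (ii) of the lemma, $\mathcal T+2\Phi^\top\Phi$ is $1$-strongly monotone, so its inverse is defined everywhere and is $1$-Lipschitz. We set
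\begin{gather*}
v(x)=(\mathcal T+2\Phi^\top\Phi)^{-1}\big(x+2\Phi^\top\Phi V_0(x)\big),\qquad\beta(x)=\Phi\big(V_0(x)-v(x)\big),\\
V(x)=v(x)+2A^\top\Phi^\top\beta(x).
\end{gather*}

\emph{Interpolation.} Part (i) of the lemma gives $x_i\in\mathcal T(v_i)$. Therefore $v(x_i)=v_i$, $\beta(x_i)=0$ and $V(x_i)=V_0(x_i)$.

\emph{Monotonicity.} By definition, $x+2\Phi^\top\beta(x)\in\mathcal T(v(x))$. Write $\Delta$ for differences between two points. Since $\Phi A\Delta x=\Delta\beta+\Phi\Delta v$,
\[
\ip{\Delta V}{\Delta x}=\ip{\Delta v}{\Delta x+2\Phi^\top\Delta\beta}+2\|\Delta\beta\|^2\ge0 .
\]

\emph{Lipschitz bounds.} Let $U=\range(A^\top\Phi^\top)$. If $\Delta x\in U^\perp$, then $\Phi\Delta V_0=0$, and so $\|P\Delta V\|=\|P\Delta v\|\le\|\Delta x\|$. Thus $V$ is $(r,1)$-Lipschitz. Finally, $\|A\|\le s\le n$ and $\|2\Phi^\top\Phi\|\le8n$. The Lipschitz constant of $V$ is therefore at most $(1+8ns)^2+8ns^2\le100n^4$.
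\end{proof}

\begin{corollary}[Nearly quadratic gain from randomness]\label{cor:sep}
Let $r\ge2$, $n=2r^2+2$, $\Lambda=100n^4L$ and $\eps=LR^2/r$. On the monotone, $\Lambda$-Lipschitz and $(r,L)$-Lipschitz operators on $\R^n$, Alg.\,2 needs $\cO(r\log^2r)$ evaluations in expectation, whereas every deterministic method needs $\Omega(r^2/\log^2r)$ evaluations in the worst case.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:rand} with Theorem~\ref{thm:low}, which applies to every $N\le r^2$.
\end{proof}

\subsection{Min-max problems with zero-order information}

A min-max problem also offers function values, and the premise of \cite{source} is that these are much cheaper than gradients. The next theorem allows $N_0$ function values and depends on $N_0$ only through a logarithm. It thus covers every deterministic zero-order linesearch with polynomially many trial points.

\begin{theorem}[Lower bound for min-max problems]\label{thm:lowmm}
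Let $N_0\ge N\ge1$. Let both blocks have dimension $n/2\ge3N_0+3$, let $2\le r\le n$, and let $h$ be the indicator of the product of two balls of radius $R/2$. Consider a deterministic method that queries the value of $f$ at no more than $N_0$ points, and the gradient at no more than $N$ of these points. There is a differentiable convex--concave $f$, whose operator is $100n^4L$-Lipschitz and $(r,L)$-Lipschitz, for which the duality gap of the output is at least
\[
c_1\frac{\sqrt r\,LR^2}{N\ln(2N_0+4)},
\]
where $c_1>0$ is an absolute constant.
\end{theorem}

\begin{proof}
By scaling, we may take $L=53$. Let $s=c_0\lfloor r/2\rfloor/\ln^2(2N_0+4)$, $\rho=2+\sqrt s$ and $\delta=R/(2\sqrt{N+1})$. We abbreviate $\bar p=D(x-x^*)$ and $\bar q=D^\top y$, and define
\[
f_0(x,y)=\|\bar p\|^2-\|\bar q\|^2+\rho\ip y{\bar p}.
\]

We run the method on $f_0$. At the $t$th gradient query, choose $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to both components of all points queried so far, including the current one. The value and the gradient at this point then involve only $e_1,\dots,e_t$. Now suppose that a value is queried while exactly $e_1,\dots,e_t$ are fixed, where $t\ge0$. The only other vector that enters the formula is $e_{t+1}$. It appears in $\bar p$ with a known coefficient, and it will be orthogonal to $x$, $y$ and $e_1,\dots,e_t$. The value is therefore already determined. When the method returns $(\hat x,\hat y)$, choose all remaining vectors, including $e_{N+1}$, in the same way and orthogonal to $\hat x$ and $\hat y$. Since $D^\top x^*=\delta e_{N+1}$,
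\begin{equation}\label{eq:witness2}
f_0(\hat x,-x^*)-f_0(x^*,\hat y)\ge(\rho-1)\delta^2\ge\sqrt s\,\delta^2 .
\end{equation}
It suffices to find $f$ in the stated class whose values and gradients agree with those of $f_0$ at the queries and at the two points in \eqref{eq:witness2}.

Apply Lemma~\ref{lem:interp}, with $\lfloor r/2\rfloor$ in place of $r$ and $\nu=2N_0+4$, to the vectors $\bar p$ and $\bar q$ of all these points. Define
\begin{gather*}
\Xi(\bar p,p)=\Psi(p)+\tfrac12\|2\bar p-p\|^2+s\|\Phi(\bar p-p)\|^2,\\
f(x,y)=\min_{p\in\dom\Psi}\ \max_{q\in\dom\Psi}\Big\{\rho\ip y{\bar p}-\rho\ip{\bar q-q}{D^{-1}(\bar p-p)}+\Xi(\bar p,p)-\Xi(\bar q,q)\Big\}.
\end{gather*}
The expression in braces is jointly convex in $(x,p)$ and jointly concave in $(y,q)$. It is strongly convex in $p$ and strongly concave in $q$. Hence it has a unique saddle point $(p,q)$, the order of $\min$ and $\max$ is immaterial, and $f$ is convex--concave. With $\Gamma=2s\Phi^\top\Phi$, the saddle point is characterized by
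\begin{equation}\label{eq:opt}
\begin{aligned}
\partial\Psi(p)+p+\Gamma p-\rho D^{-\top}q&\ \ni\ 2\bar p+\Gamma\bar p-\rho y,\\
\partial\Psi(q)+q+\Gamma q+\rho D^{-1}p&\ \ni\ 2\bar q+\Gamma\bar q+\rho(x-x^*).
\end{aligned}
\end{equation}
The coupling terms on the left are skew-symmetric, so the left-hand side is $(s+1)$-strongly monotone in $(p,q)$. In particular, $(p,q)$ is a Lipschitz function of $(x,y)$. The terms that depend on $(x,y)$ are quadratic, so the envelope theorem gives
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_xf&=\rho q+2D^\top(2\bar p-p)+D^\top\Gamma(\bar p-p),\\
\nabla_yf&=\rho p-2D(2\bar q-q)-D\Gamma(\bar q-q).
\end{aligned}
\end{equation}

\emph{Interpolation.} At each of the chosen points, $\bar p\in\partial\Psi(\bar p)$ and $\bar q\in\partial\Psi(\bar q)$. Therefore $(p,q)=(\bar p,\bar q)$ solves \eqref{eq:opt}. Substitution shows that $f=f_0$ and $\nabla f=\nabla f_0$ at these points.

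\emph{Lipschitz bounds.} Let $U=\range(D^\top\Phi^\top)\times\range(D\Phi^\top)$, so that $\dim U\le r$. A displacement $u\in U^\perp$ of $(x,y)$ leaves $\Gamma\bar p$ and $\Gamma\bar q$ unchanged. By \eqref{eq:opt}, it moves $(p,q)$ by at most $(\rho+4)\|u\|/(s+1)$. The projector $P$ removes the last terms in \eqref{eq:grad}, and hence
\[
\|P\Delta V\|\le\Big(16+\frac{(\rho+4)^2}{s+1}\Big)\|u\|=\Big(16+\frac{(\sqrt s+6)^2}{s+1}\Big)\|u\|\le53\|u\| .
\]
For a general displacement $u$, we use $\|\Gamma\|\le8sn$ and $s\le n$. Then $(p,q)$ moves by at most $23n\|u\|$, and $V$ changes by at most $600n^3\|u\|\le100n^4L\|u\|$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:concl}

Repeating the comparison of the stepsizes $\lambda$ and $2\lambda$ over logarithmically many scales lets a method adapt to the whole spectrum of a nonlinear monotone operator. With one random line per linesearch, $r$ unknown stiff directions add $\widetilde\cO(r)$ evaluations. Without randomness, they multiply the term $LR^2/\eps$ by $\sqrt r$ for min-max problems and by $r$ for variational inequalities, and both factors are tight up to logarithms. In particular, these two problem classes have polynomially different deterministic complexities under the same regularity assumption.

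Our results concern the number of operator evaluations, and we report no numerical experiments. Alg.\,1 computes means of log-concave measures and solves convex subproblems that involve $h$, so a variant with cheap iterations would be of practical interest. The linesearch evaluates $V$ far outside $\dom h$, and we do not know whether this can be avoided. We have not proved lower bounds for randomized methods. In particular, it remains open whether the logarithm of the dimension in Theorem~\ref{thm:rand} is necessary.

\end{document}
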